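# Undoing Truncation: Dimension-Free Fairness Audits and Gaussian Statistics Under Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Under partial feedback, the records of accepted individuals are samples from a truncated distribution. The standard correction, used in the mixture-model audit of Das et al., first estimates every parameter, so its sample size grows with the dimension. We show that for Gaussian data the truncation can be removed without estimating anything.

Suppose a Gaussian with unknown mean and covariance is truncated by an arbitrary rule that can be queried and that accepts with probability at least $\alpha$. We give an efficient algorithm that turns $\widetilde O(n/\alpha^4+\mathrm{poly}(1/\alpha))$ truncated samples into $n$ points whose joint law is close in total variation to that of $n$ independent *untruncated* samples. The bound is independent of the dimension and polylogarithmic in the inverse error. The rate $\alpha^{-4}$ is optimal. Thus every algorithm for Gaussian samples also works under truncation, with only polylogarithmic sample overhead when $\alpha$ is constant. In particular, equalized odds can be audited at zero cost from a number of past records that does not depend on the number of features.

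## 1 Introduction

A lender learns whether a loan is repaid only if it grants the loan. This makes error rates hard to audit, since they involve the rejected applicants too. Das, Sharma, Nanavati, Shiragur and Deshpande [DSN+25] charge the auditor for information about rejected individuals. Without distributional assumptions, they show that resolving a fairness gap $\varepsilon$ costs order $1/\varepsilon^2$. They then observe that accepted records are truncated samples. In a well-separated exponential-family mixture, this lets them replace most label purchases by parameter estimation and feature purchases.

Their approach inherits a limitation of truncated statistics. An audit asks for two numbers per group, but the general methods for Gaussians with unknown covariance in $\mathbb R^d$ use order $d^2$ samples [DGTZ18, LWZ23]. Testing, sparse estimation and private estimation under truncation have each needed their own algorithm. We ask whether truncation makes *any* Gaussian inference problem substantially harder. When the rule can be queried and its acceptance probability is not too small, the answer is no.

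### 1.1 Our Contributions

- We give an algorithm that converts truncated Gaussian samples into untruncated ones, at a rate independent of the dimension (Theorem 1). The mean and covariance are arbitrary, and so is the shape of the acceptance region.
- We determine the optimal rate up to logarithmic factors. In the long run, one untruncated sample costs $\alpha^{-4}$ truncated samples, or $\alpha^{-2}$ if the covariance is known (Theorems 1 and 2).
- We obtain a black-box reduction from truncated to ordinary Gaussian inference (Corollary 3). For constant $\alpha$ and accuracy, it estimates a covariance in spectral norm from $\widetilde O(d)$ samples and a bounded-degree graphical model from $\widetilde O(\log d)$ samples.
- For Gaussian class-conditional features, we audit equalized odds at zero cost, with no separation assumption and a dimension-free number of records (Theorem 4).

### 1.2 Important Remarks on Our Contributions

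- The algorithm may see far fewer than $d$ samples, so it cannot learn the distribution it samples from. Each output is a random affine combination of the inputs.
- The acceptance rule may be arbitrarily irregular, and we do not prove a spectral gap for the Markov chain that we run. We prove a Poincaré inequality for low-degree polynomials only. High-degree errors are removed by discarding part of the state.
- Our results concern Gaussians, not all the exponential families allowed in [DSN+25]. The one-time $\mathrm{poly}(1/\alpha)$ term has a large exponent, which we do not claim is optimal.

### 1.3 Related Work

**Partial Feedback and Auditing.** Selective labels were studied in [LKL+17], and fair online learning from them in [BLR+19]. We use the audit model of [DSN+25], who also made the connection to truncation.

**Learning from Truncated Samples.** Daskalakis et al. [DGTZ18] learn a Gaussian from $\widetilde O(d^2/\varepsilon^2)$ truncated samples and a membership oracle, for constant $\alpha$. Later work treats exponential families [LWZ23], sparse precision matrices [BDNP21], mean testing with known covariance [CGWY25] and privacy [ZZ25]. Without an oracle, the set must be restricted [KTZ19, LMZ24, LSSW26, VW26], and computational barriers appear [DKPZ24].

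**Generating Untruncated Samples.** The closest result is by Fotakis, Kalavasis and Tzamos [FKT20]. They generate untruncated samples from a Boolean product distribution, one coordinate at a time, and note that this transfers algorithms to the truncated setting. They require a local connectivity condition on the set, called fatness; see also [CP26]. We know of no earlier dimension-free converter for Gaussians.

**Sampling by Rotations.** Our moves borrow from Kac's collision model [Kac56], its thermostatted variants [BLV14], rotation tests [Lan05] and elliptical slice sampling [MAM10]. Here the data play the role of the heat bath.

**General Notations.** We write $\mathcal N=N(0,I_d)$. Norms and inner products of functions are in $L^2$ of the relevant standard Gaussian measure. The letters $c,C$ denote positive absolute constants, which may change from line to line. The notation $\widetilde O$ hides a fixed power of a logarithm, specified in the theorems.

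## 2 Problem Formulation

Let $P=N(\mu,\Sigma)$ be unknown. An *acceptance rule* is a measurable function $s:\mathbb R^d\to[0,1]$, and its *mass* is $\rho=\mathbb E_P[s]$. A *record* is an independent sample from
$$P_s(dx)=s(x)P(dx)/\rho.$$
A *query* at $x$ returns an independent $\mathrm{Ber}(s(x))$ bit. If $s$ is the indicator of a set, this is the model of [DGTZ18]. We count real arithmetic operations and draws of uniform or Gaussian scalars at unit cost.

**Definition 1 (Converter).** An $(n,\alpha,\eta)$-*converter* uses records and queries to output $n$ vectors. For every $\mu,\Sigma,s$ with $\rho\ge\alpha$, the joint law of these vectors must be within total variation distance $\eta$ of $P^{\otimes n}$.

**Audit model [DSN+25].** An individual has features $X$, a group $A\in\mathcal A$ and a label $Y\in\{0,1\}$. For a classifier $f$, put
$$\rho_{y,a}=\mathbb P[f(X,a)=1\mid Y=y,A=a],\qquad \Delta=\max_{y,a,a'}|\rho_{y,a}-\rho_{y,a'}|.$$
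A $(\gamma,\varepsilon,\delta)$-*audit* distinguishes $\Delta\le\gamma$ from $\Delta>\gamma+\varepsilon$ with probability at least $1-\delta$.

Complete records of accepted individuals are free. Features and labels of rejected individuals are charged for. The auditor may evaluate $f$ at points of its choice, as the estimation subroutine in [DSN+25] does. Accepted individuals with $(Y,A)=(y,a)$ supply records for the rule $s=f(\cdot,a)$, whose mass is $\rho_{y,a}$.

Our question is the following.

> *How many accepted records does it take to produce one sample from the whole population?*

## 3 Our Results

**Theorem 1.** *For all $d,n\ge1$ and $\alpha,\eta\in(0,1)$, `Untruncate` (Algorithm 2) is an $(n,\alpha,\eta)$-converter. It uses at most*
$$\widetilde O\!\left(\frac n{\alpha^4}+\frac1{\alpha^{44}}\right)\ \text{records}\qquad\text{and}\qquad Q=\widetilde O\!\left(\frac n{\alpha^5}+\frac1{\alpha^{51}}\right)\ \text{queries},$$
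*and runs in time $d\cdot\widetilde O(Q)$. The hidden factors are powers of $\log(2n/(\alpha\eta))$ and do not depend on $d,\mu,\Sigma$ or $s$. If $\Sigma$ is known, the terms $n/\alpha^4$ and $n/\alpha^5$ improve to $n/\alpha^2$ and $n/\alpha^3$.*

The proof is in Appendix A. The leading terms in the record counts are necessary already on the line (proof in Appendix B).

**Theorem 2 (Lower Bound).** *Let $\alpha\le1/10$. Every $(n,\alpha,1/100)$-converter needs $\Omega(n/\alpha^4)$ records, even when $d=1$ and $s$ is the indicator of a known interval. If the variance is known, it needs $\Omega(n/\alpha^2)$ records.*

Running any algorithm on the output of the converter gives the following.

**Corollary 3.** *Suppose a task about $N(\mu,\Sigma)$ can be solved from $n$ samples in time $t$, with failure probability $\delta$. Then, under any rule of mass at least $\alpha$, it can be solved from $\widetilde O(n/\alpha^4+\alpha^{-44})$ records in time $t+d\cdot\widetilde O(Q)$, with failure probability $\delta+\eta$.*

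The table gives examples for constant $\alpha$ and constant failure probability. The last column uses standard untruncated bounds [Ver18, MVL20].

| Task, with $\mu,\Sigma$ unknown | Earlier bound known to us | Corollary 3 |
|---|---|---|
| Learn $P$ to total variation $\varepsilon$ | $\widetilde O(d^2/\varepsilon^2)$ [DGTZ18] | $\widetilde O(d^2/\varepsilon^2)$ |
| Find $\widehat\Sigma$ with $(1-\varepsilon)\Sigma\preceq\widehat\Sigma\preceq(1+\varepsilon)\Sigma$ | $\widetilde O(d^2/\varepsilon^2)$, by learning $P$ | $\widetilde O(d/\varepsilon^2)$ |
| Recover a degree-$r$ graphical model with nonzero partial correlations of size at least $\varepsilon$ | At least linear in $d$ [BDNP21] | $\widetilde O(r\log d/\varepsilon^2)$ |
| Estimate $\rho$, or any given bounded expectation under $P$, to error $\varepsilon$ | $\widetilde O(d^2/\varepsilon^2)$, by learning $P$ | $\widetilde O(1/\varepsilon^2)$ |

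The last row is the one an auditor needs.

**Assumption 1.** For every $(y,a)$, the law of $X$ given $Y=y,A=a$ is Gaussian, and $\rho_{y,a}\ge\alpha$ for a known $\alpha$.

**Theorem 4.** *Under Assumption 1, there is a polynomial-time $(\gamma,\varepsilon,\delta)$-audit of cost zero. For each $(y,a)$ it reads $\widetilde O(\alpha^{-4}\varepsilon^{-2}+\alpha^{-44})$ accepted records. The hidden factor is a power of $\log(2|\mathcal A|/(\alpha\varepsilon\delta))$.*

## 4 Undoing Truncation

The algorithm keeps a *pool* of vectors $x_1,\dots,x_N\in\mathbb R^d$. Let
$$\mathcal O_N=\{O\in O(N):O\mathbf 1=\mathbf 1\}$$
act on the pool by $(Ox)_i=\sum_jO_{ij}x_j$. This action preserves $N(\mu,\Sigma)^{\otimes N}$ for every $\mu$ and $\Sigma$. The group $\mathcal O_3$ contains the circle of rotations
$$R_\theta=e^{\theta\Omega},\qquad \Omega=\frac1{\sqrt3}\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad\theta\in[0,2\pi).$$

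We use two moves.

- **Mix.** Apply a Haar-random element of $\mathcal O_N$ to the pool.
- **Collide$(K)$.** Take a fresh record $z$ and make up to $K$ attempts. In each attempt, draw $\theta$ uniformly, compute $(x_1',x_2',z')=R_\theta(x_1,x_2,z)$, and query $z'$. At the first acceptance, replace $(x_1,x_2)$ by $(x_1',x_2')$ and stop. If every attempt fails, leave the pool unchanged. The third vector is then dropped.

Both moves preserve $P^{\otimes N}$, and neither uses $\mu$ or $\Sigma$.

**Algorithm 1:** `Stage`$(p,D,T)$

1. Mix.
2. Repeat $T$ times: Collide$(\lceil20D/\alpha\rceil)$, then Mix.
3. Delete the last $2p+2$ vectors.

**Algorithm 2:** `Untruncate`$(n,\alpha,\eta)$, with parameters set in Appendix A.1

1. *Warm-up.* Fill the pool with $k+18J_0$ records. Run `Stage`$(8,D_0,T_0)$ a total of $J_0$ times, leaving $k$ vectors.
2. *Production.* Repeat $n$ times:
   - Add $b=(2p+2)J+1$ records to the pool.
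   - Run `Stage`$(p,D,T)$ a total of $J$ times, leaving $k+1$ vectors.
   - Remove one vector and output it.

**Remark 1.** To see why a stage helps, expand the density of the pool in Hermite polynomials. Collisions control the components of degree at most $D$, at a rate of about $\alpha^4/(ND^4)$. Mixing spreads each high-degree component over many vectors, so deleting a few vectors nearly erases it. The warm-up is expensive because it starts far from $P^{\otimes N}$. Production is cheap because a few records barely disturb a large pool that is already correct.

**Remark 2.** One can also run the converter with $n=1$ on disjoint batches, at $\widetilde O(\alpha^{-44})$ records per sample. Each record then affects only one output, so a differentially private algorithm applied to the outputs remains private.

## 5 Fairness Audit under the Gaussian Mixture Model

**Algorithm 3:** `Free-Audit`

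1. Set $n=\lceil8\varepsilon^{-2}\log(8|\mathcal A|/\delta)\rceil$ and $\eta=\delta/(4|\mathcal A|)$.
2. For each $(y,a)$, run `Untruncate`$(n,\alpha,\eta)$ on the accepted records with that label and group. Let $\widehat\rho_{y,a}$ be the fraction of outputs accepted by $f(\cdot,a)$.
3. Return UNFAIR if $\max_{y,a,a'}|\widehat\rho_{y,a}-\widehat\rho_{y,a'}|>\gamma+\varepsilon/2$, and FAIR otherwise.

*Proof of Theorem 4.* By Theorem 1 and Hoeffding's inequality,
$$\mathbb P\big[|\widehat\rho_{y,a}-\rho_{y,a}|>\varepsilon/4\big]\le\eta+2e^{-n\varepsilon^2/8}\le\frac\delta{2|\mathcal A|}.$$
By a union bound, the statistic in step 3 is within $\varepsilon/2$ of $\Delta$ with probability at least $1-\delta$. The decision is then correct. No rejected individual is examined, and Theorem 1 bounds the records and the time. ∎

**Remark 3.** Zero cost alone could also be achieved by learning each class distribution and simulating $f$ on it. That takes order $d^2$ records even without truncation. The point of Theorem 4 is that an audit remains possible when the database is far too small to learn the model.

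## 6 Conclusion and Future Work

For a rule that can be queried, truncated and untruncated Gaussian samples are interchangeable up to polynomial factors in $1/\alpha$ and logarithms. Rejection sampling gives one direction, and Theorem 1 gives the other at the optimal rate. Three questions remain: whether the additive term can be removed, how many queries are necessary, and which other exponential families have dimension-free converters.

## References

- [BDNP21] A. Bhattacharyya, R. Desai, S. G. Nagarajan, I. Panageas. Efficient statistics for sparse graphical models from truncated samples. AISTATS 2021.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BLR+19] Y. Bechavod, K. Ligett, A. Roth, B. Waggoner, Z. S. Wu. Equal opportunity in online classification with partial feedback. NeurIPS 2019.
- [BLV14] F. Bonetto, M. Loss, R. Vaidyanathan. The Kac model coupled to a thermostat. *J. Stat. Phys.*, 2014.
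- [CGWY25] C. Canonne, T. Gouleakis, Y. Wang, J. Q. Yang. Gaussian mean testing under truncation. 2025.
- [CP26] R. Chauhan, I. Panageas. Efficient learning of truncated Boolean product distributions: influence to the rescue. arXiv:2607.22889.
- [DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.
- [DKPZ24] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. Statistical query lower bounds for learning truncated Gaussians. COLT 2024.
- [DSN+25] N. Das, M. Sharma, P. Nanavati, K. Shiragur, A. Deshpande. Cost efficient fairness audit under partial feedback. arXiv:2510.03734.
- [FKT20] D. Fotakis, A. Kalavasis, C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. COLT 2020.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.
- [Kac56] M. Kac. Foundations of kinetic theory. Third Berkeley Symposium, 1956.
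- [KTZ19] V. Kontonis, C. Tzamos, M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS 2019.
- [Lan05] Ø. Langsrud. Rotation tests. *Statistics and Computing*, 2005.
- [LKL+17] H. Lakkaraju, J. Kleinberg, J. Leskovec, J. Ludwig, S. Mullainathan. The selective labels problem. KDD 2017.
- [LMZ24] J. Lee, A. Mehrotra, M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. FOCS 2024.
- [LSSW26] H. Liu, D. N. Sridharan, D. Steurer, M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298.
- [LWZ23] J. Lee, A. Wibisono, M. Zampetakis. Learning exponential families from truncated samples. NeurIPS 2023.
- [MAM10] I. Murray, R. Adams, D. MacKay. Elliptical slice sampling. AISTATS 2010.
- [MVL20] S. Misra, M. Vuffray, A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. COLT 2020.
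- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [VW26] A. Vári-Kakas, M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.
- [ZZ25] M. Zampetakis, F. Zhou. Private statistical estimation via truncation. 2025.

---

## A Appendix for the Converter

Every move forms affine combinations of vectors, so it commutes with the map $x\mapsto\mu+\Sigma^{1/2}x$. Composing $s$ with this map, we may assume that $P=\mathcal N$. This also covers singular $\Sigma$.

If the pool has density $1+F$ with respect to $\mathcal N^{\otimes N}$, we call $\|F\|^2$ its *error*. This is the $\chi^2$-divergence, so the total variation distance from $\mathcal N^{\otimes N}$ is at most $\|F\|$.

Let $F_j$ denote the component of $F$ of Hermite degree $j$. We use four standard facts [Jan97, Chapters 4–5; BLM13, Chapter 3].

- **Tensor representation.** Functions of pure Hermite degree $j$ on $\mathbb R^m$ correspond isometrically to symmetric tensors in $(\mathbb R^m)^{\otimes j}$. Composition with an orthogonal map $O$ acts as $(O^\top)^{\otimes j}$. Conditional expectation given $Lx$, for an orthogonal projection $L$, acts as $L^{\otimes j}$.
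- **Hypercontractivity.** For $\kappa\in[0,1]$, we have $\sum_j\kappa^j\|F_j\|^2\le\|F\|_{L^{1+\kappa}}^2$.
- **Gaussian Poincaré inequality.** $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.
- **Efron–Stein inequality.** For independent $x_i$, we have $\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}_{x_i}F$.

### A.1 Proof of Theorem 1

The proof rests on two lemmas, proved in A.4 and A.3 respectively.

**Lemma 1 (One Stage).** *There is an absolute constant $C_0\ge1$ such that, for positive integers $p,D,T$ and a pool of size $N\ge2p+4$, `Stage`$(p,D,T)$ multiplies the error by at most*
$$\frac{C_0ND^4}{\alpha^4}\left(\frac1T+\Big(\frac{C_0p}D\Big)^p\right).$$

**Lemma 2 (Dilution).** *Let $\Lambda\ge\max\{1,\log(1/\alpha)\}$, $b\ge1$ and $N\ge4b^3\Lambda^2$. Suppose the pool consists of $b$ records and $N-b$ samples from $\mathcal N$, all independent. After one Mix, its error is at most $e^{11}$.*

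**Parameters.** Let $\Lambda=\lceil\log(2n/(\alpha\eta))\rceil$, and let $C_1,C_2$ be sufficiently large absolute integers. For production, set
$$p=J=C_1\Lambda,\qquad D=\lceil eC_0p\rceil,\qquad b=(2p+2)J+1,$$
$$k=4b^3\Lambda^2,\qquad T=\lceil16C_0kD^4\alpha^{-4}\rceil.$$
For the warm-up, set
$$J_0=(k+1)\Lambda,\qquad N_0=k+18J_0,$$
$$D_0=\lceil(C_2N_0\alpha^{-22})^{1/4}\rceil,\qquad T_0=\lceil C_2N_0D_0^4\alpha^{-22}\rceil.$$

**Warm-up.** Since $\mathbb E(s/\rho)^2\le1/\alpha$, the initial error is at most $\alpha^{-N_0}$. By Lemma 1, each stage multiplies it by at most
$$\frac{C_0+C_0(8C_0)^8}{C_2}\,\alpha^{18}\le\frac{\alpha^{18}}8.$$
The final error is at most $\alpha^{-k}8^{-J_0}\le e^{-2\Lambda}$. The pool is therefore within $\eta/2$ of $\mathcal N^{\otimes k}$ in total variation.

**Production.** Suppose a round starts from exactly $\mathcal N^{\otimes k}$. By Lemma 2, the error after its first Mix is at most $e^{11}$. Mixing twice has the same law as mixing once, so we may take this as the error entering the first stage.

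The pool has at most $2k$ vectors. By Lemma 1, each stage multiplies the error by at most
$$\tfrac18+2C_0kD^4e^{4\Lambda-p}\le\tfrac18+Cp^{12}e^{-p/2}\le\tfrac14.$$
After $J$ stages the error is at most $e^{11}4^{-J}\le e^{-2\Lambda}$. A round thus maps $\mathcal N^{\otimes k}$ to within $\eta/(2n)$ of $\mathcal N^{\otimes(k+1)}$.

Each round uses fresh randomness and does not touch earlier outputs. By the triangle and data processing inequalities, after $i$ rounds the joint law of the pool and the outputs is within $\eta/2+i\eta/(2n)$ of $\mathcal N^{\otimes(k+i)}$. Taking $i=n$ proves correctness.

**Resources.** The quantities $p,J,D,b,k,J_0,N_0$ are polynomial in $\Lambda$. The number of records is
$$N_0+J_0T_0+n(b+JT)=\widetilde O(\alpha^{-44}+n\alpha^{-4}).$$
A collision makes $\widetilde O(\alpha^{-13/2})$ queries during the warm-up and $\widetilde O(\alpha^{-1})$ during production. An attempt takes time $O(d)$, and a Mix takes time $O(N^3+N^2d)$. This gives the stated bounds. Known covariance is treated in A.5. ∎

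### A.2 Collisions and Low-Degree Polynomials

Let $\nu=\mathcal N^{\otimes N}\otimes\mathcal N_s$ be the joint law of a correct pool $x$ and a record $z$. Expectations without a subscript are under $\mathcal N^{\otimes(N+1)}$.

Let $R_\theta$ act on $(x_1,x_2,z)$ and fix the other vectors. Write $\langle\Phi\rangle$ for the average of a function $\Phi$ along the orbit of this action. For a function $F$ of the pool, define
$$t=\langle s(z)\rangle,\qquad\beta=1-(1-t)^K,\qquad\overline F=\langle s(z)F\rangle/t,$$
with $\overline F=0$ when $t=0$. All three are constant on orbits, and $\overline F=\mathbb E_\nu[F\mid\text{orbit}]$.

A collision succeeds with probability $\beta$. Given success, it chooses a point of the orbit with density $s(z')/t$. Its Markov operator is therefore
$$\mathcal CF=\mathbb E_{z\sim\mathcal N_s}\big[\beta\overline F+(1-\beta)F\big].$$
It follows that
$$\langle G,\mathcal CF\rangle=\mathbb E_\nu\big[\beta\,\overline G\,\overline F+(1-\beta)GF\big].$$
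Thus $\mathcal C$ is self-adjoint and $0\preceq\mathcal C\preceq I$. In particular, a collision sends the density $1+F$ to $1+\mathcal CF$. Its Dirichlet form is
$$\mathcal E(F)=\langle F,(I-\mathcal C)F\rangle=\mathbb E_\nu\big[\beta(F-\overline F)^2\big]\le\|F\|^2.\tag{1}$$

**Lemma 3.** *Let $H(x_1,x_2)$ be a polynomial of degree at most $D$, and let $K\ge20D/\rho$. Then*
$$\mathbb E\operatorname{Var}_{x_1}H\le CD^4\rho^{-4}\,\mathcal E(H).$$

*Proof.* Define the following functions of $(x_1,x_2)$:
$$U=x_2\cdot\nabla_1H-x_1\cdot\nabla_2H,\qquad V=\nabla_1H-\nabla_2H,\qquad r=\sqrt{U^2+|V|^2}.$$
The derivative of $H$ along the orbit is
$$\dot H=\frac{(x_2-z)\cdot\nabla_1H+(z-x_1)\cdot\nabla_2H}{\sqrt3}=\frac{U-z\cdot V}{\sqrt3}.$$

*Step 1: $r$ controls the variance.* Put $x_\pm=(x_1\pm x_2)/\sqrt2$ and $h(x_+)=\mathbb E[H\mid x_+]$. The Poincaré inequality in $x_-$ gives $\|H-h(x_+)\|\le\|V\|$.

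The function $U$ is the derivative of $H$ under the plane rotations of $(x_1,x_2)$, which preserve the Gaussian measure. Integrating over a quarter turn gives
$$\|H(x_2,-x_1)-H(x_1,x_2)\|\le\tfrac\pi2\|U\|.$$
This quarter turn sends $x_+$ to $-x_-$, which is independent of $x_+$. Hence
$$\sqrt{2\operatorname{Var}h}=\|h(x_+)-h(-x_-)\|\le2\|V\|+\tfrac\pi2\|U\|.$$
Since $\operatorname{Var}H=\operatorname{Var}h+\|H-h(x_+)\|^2$, we obtain
$$\mathbb E\operatorname{Var}_{x_1}H\le\operatorname{Var}H\le C\,\mathbb Er^2.\tag{2}$$

*Step 2: the derivative is usually not small.* A real Gaussian variable $W$ with $\mathbb EW^2=1$ satisfies $\mathbb P[|W|<u]\le Cu$ for $0<u\le1/4$. Indeed, if its variance $\sigma^2$ is at least $1/2$, its density is bounded. Otherwise its mean exceeds $0.7$ in absolute value, and its density on $[-1/4,1/4]$ is at most $\sigma^{-1}e^{-0.1/\sigma^2}\le C$. The case $\sigma=0$ is immediate.

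When $r>0$, apply this to $W=(U-z\cdot V)/r$ with $x$ fixed, and use $\mathcal N_s\le\mathcal N/\rho$. For an absolute $c_0>0$ and every $x$, we get
$$\nu\big(|\dot H|\ge c_0\rho r\ \big|\ x\big)\ge\tfrac12.\tag{3}$$

*Step 3: a large derivative keeps $H$ away from its orbit mean.* Put $t_0=\rho/(20D)$ and $\tau=c_0\rho t_0/D$. For $\lambda>0$, define the events
$$E_\lambda=\{r>\lambda,\ |\dot H|>c_0\rho\lambda\},\qquad B_\lambda=E_\lambda\cap\big(\{t<t_0\}\cup\{|H-\overline H|\le\tau\lambda\}\big).$$
By (3), $\nu(E_\lambda)\ge\frac12\mathbb P[r>\lambda]$.

We claim that $\langle s\mathbf 1_{B_\lambda}\rangle\le t_0$ on every orbit. If $t<t_0$, this is immediate. Otherwise let $\psi(\theta)$ be the restriction of $H$ to the orbit. It is a trigonometric polynomial of degree at most $D$. If it is constant, the orbit misses $E_\lambda$. If not, it takes each value at most $2D$ times, and a change of variables gives
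$$\langle s\mathbf 1_{B_\lambda}\rangle\le\frac1{2\pi c_0\rho\lambda}\int_0^{2\pi}\mathbf 1\{|\psi-\overline H|\le\tau\lambda\}\,|\psi'|\,d\theta\le\frac{2D\cdot2\tau\lambda}{2\pi c_0\rho\lambda}\le t_0.$$

Let $r_*$ be the maximum of $r$ on the orbit. Orbits with $r_*\le\lambda$ miss $B_\lambda$, so
$$\nu(B_\lambda)=\rho^{-1}\,\mathbb E\langle s\mathbf 1_{B_\lambda}\rangle\le\frac{\mathbb P[r_*>\lambda]}{20D}.$$
Subtracting this from the bound on $\nu(E_\lambda)$ gives
$$\nu\big(t\ge t_0,\ |H-\overline H|>\tau\lambda\big)\ge\frac12\mathbb P[r>\lambda]-\frac{\mathbb P[r_*>\lambda]}{20D}.\tag{4}$$

*Step 4: integration.* On each orbit, $r^2$ is a nonnegative trigonometric polynomial of degree at most $2D$. Each of its $4D+1$ Fourier coefficients has modulus at most $\langle r^2\rangle$. Therefore $\mathbb Er_*^2\le5D\,\mathbb Er^2$. Integrating (4) against $2\lambda\,d\lambda$ gives
$$\tau^{-2}\,\mathbb E_\nu\big[\mathbf 1\{t\ge t_0\}(H-\overline H)^2\big]\ge\tfrac14\mathbb Er^2.$$
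When $t\ge t_0$ we have $\beta\ge1-1/e$, because $K\ge1/t_0$. By (1),
$$\mathcal E(H)\ge c\tau^2\,\mathbb Er^2\ge c\rho^4D^{-4}\,\mathbb Er^2.$$
Together with (2), this proves the lemma. ∎

### A.3 Mixing, Deletion and Dilution

Mix acts on densities as the orthogonal projection $\Pi F=\mathbb E_O[F\circ O]$ onto the $\mathcal O_N$-invariant functions. It preserves Hermite degree.

Let $\kappa_b\in[0,1]$ be the operator norm of the upper-left $b\times b$ block of a Haar-random $O\in\mathcal O_N$. Suppose $F$ depends only on $x_1,\dots,x_b$. The tensor representation gives $\langle F_j,F_j\circ O\rangle\le\kappa_b^j\|F_j\|^2$. Averaging over $O$,
$$\|\Pi F_j\|^2=\langle F_j,\Pi F_j\rangle\le\mathbb E[\kappa_b^j]\,\|F_j\|^2.\tag{5}$$
The factor $\mathbb E[\kappa_b^j]$ does not depend on $d$.

**Lemma 4 (Deletion).** *Let $p\ge1$, let $G$ be an $\mathcal O_{2p+4}$-invariant $L^2$ function of $2p+4$ vectors, and let $H=\mathbb E[G\mid x_1,x_2]$. Then*
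$$\sum_{j>D}\|H_j\|^2\le(Cp/D)^p\,\|G\|^2.$$

*Proof.* By invariance, $\|H_j\|^2=\langle G_j,H_j\rangle=\langle G_j,\Pi H_j\rangle$. The Cauchy–Schwarz inequality and (5) then give
$$\|H_j\|^2\le\mathbb E[\kappa_2^j]\,\|G_j\|^2.$$

Let $0<w\le1$. If $\kappa_2\ge1-w$, there are unit vectors $u,v\in\operatorname{span}(e_1,e_2)$ with $|u-Ov|\le\sqrt{2w}$. Round both to a fixed $\sqrt w$-net of the unit circle. Then one of at most $C/w$ fixed pairs satisfies $|u-Ov|\le4\sqrt w$.

For fixed $v$, the component of $v$ along $\mathbf 1$ has squared length at most $2/(2p+4)\le1/3$. So $Ov$ is uniform on a sphere of dimension $2p+2$ and radius at least $\sqrt{2/3}$. A ball of radius $4\sqrt w$ contains at most a $(Cw)^{p+1}$ fraction of this sphere. A union bound gives $\mathbb P[\kappa_2\ge1-w]\le(Cw)^p$. Consequently
$$\mathbb E[\kappa_2^j]\le\int_0^1j(1-w)^{j-1}(Cw)^p\,dw=C^p\binom{j+p}p^{-1}\le(Cp/j)^p.$$
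Summing over $j>D$ finishes the proof. ∎

*Proof of Lemma 2.* Permutation matrices lie in $\mathcal O_N$, so we may put the records first. With $g=s/\rho$, the density of the pool is $\Phi=\prod_{i\le b}g(x_i)$. Since $\mathbb Eg=1$ and $0\le g\le e^\Lambda$, hypercontractivity gives, for $\kappa\in[0,1]$,
$$\sum_j\kappa^j\|\Phi_j\|^2=\Big(\sum_j\kappa^j\|g_j\|^2\Big)^b\le e^{2b\Lambda\kappa}.$$
By (5), the error after mixing is at most $\|\Pi\Phi\|^2\le\mathbb Ee^{2b\Lambda\kappa_b}$.

Take a $1/4$-net of the unit sphere of $\operatorname{span}(e_1,\dots,e_b)$ with at most $9^b$ points. Then $\kappa_b\le2\max\langle u,Ov\rangle$, where the maximum is over pairs from the net [Ver18, Section 4.4].

For a fixed pair, the components along $\mathbf 1$ contribute at most $b/N$ to $\langle u,Ov\rangle$. The remainder is distributed as a coordinate of a uniform unit vector in $\mathbb R^{N-1}$, scaled by a factor at most one. It is therefore centered and sub-Gaussian with variance proxy $1/(N-1)$. With $\zeta=\sqrt{bN}$,
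$$\mathbb Ee^{\zeta\kappa_b}\le81^b\exp\!\Big(\frac{2\zeta b}N+\frac{2\zeta^2}{N-1}\Big)\le e^{11b}.$$
The hypothesis gives $\zeta\ge2b^2\Lambda$. By Jensen's inequality,
$$\mathbb Ee^{2b\Lambda\kappa_b}\le(e^{11b})^{2b\Lambda/\zeta}\le e^{11}.\qquad∎$$

### A.4 Proof of Lemma 1

Let $1+F$ be the density entering the stage, and put $M=\Pi\mathcal C\Pi$, so that $0\preceq M\preceq I$. Just before deletion the density is $1+G$, where $G$ is obtained by applying $M$ to $\Pi F$ a total of $T$ times. The function $G$ is invariant, has mean zero, and satisfies $\|G\|\le\|F\|$. By the spectral theorem,
$$\mathcal E(G)=\langle G,(I-M)G\rangle\le\max_{0\le u\le1}u^{2T}(1-u)\,\|F\|^2\le\|F\|^2/T.\tag{6}$$

After deletion the density is $1+H$, where $H$ is the average of $G$ over the last $2p+2$ vectors. This averaging commutes with $G\mapsto\overline G$, and $\beta$ does not depend on those vectors. So (1) and Jensen's inequality give
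$$\mathcal E(H)\le\mathcal E(G).\tag{7}$$

Write $H=H^{\rm lo}+H^{\rm hi}$, according to whether the Hermite degree in $(x_1,x_2)$ is at most $D$. Fix all surviving vectors other than $x_1,x_2$. As a function of $x_1,x_2$ and the deleted vectors, $G$ is $\mathcal O_{2p+4}$-invariant. Applying Lemma 4 and then averaging over the fixed vectors gives
$$\|H^{\rm hi}\|^2\le(Cp/D)^p\,\|F\|^2.\tag{8}$$
Applying Lemma 3 to $H^{\rm lo}$ in the same way gives
$$\mathbb E\operatorname{Var}_{x_1}H^{\rm lo}\le CD^4\alpha^{-4}\,\mathcal E(H^{\rm lo}).$$
By (1), $\mathcal E(H^{\rm lo})\le2\mathcal E(H)+2\|H^{\rm hi}\|^2$.

Finally, $H$ has mean zero and is symmetric in its arguments. The Efron–Stein inequality gives
$$\|H\|^2\le N\,\mathbb E\operatorname{Var}_{x_1}H\le2N\big(\mathbb E\operatorname{Var}_{x_1}H^{\rm lo}+\|H^{\rm hi}\|^2\big)\le\frac{CND^4}{\alpha^4}\big(\mathcal E(H)+\|H^{\rm hi}\|^2\big).$$
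Substituting (6), (7) and (8) proves the lemma. ∎

### A.5 Known Covariance

If $\Sigma$ is known, we change the circle used by Collide. For each collision, draw one auxiliary vector $\xi\sim N(0,\Sigma)$ and put $v=(x_1-z)/\sqrt2$. Keep $x_1+z$ fixed and rotate
$$(v,\xi)\mapsto(v\cos\theta+\xi\sin\theta,\ \xi\cos\theta-v\sin\theta).$$
This move does not use $\mu$. After standardization, it is a circle of orthogonal maps of $(x_1,z,\xi)$ whose entries are affine in $\cos\theta$ and $\sin\theta$. The derivation of (1) is unchanged once $\nu$ includes the independent vector $\xi$.

In Lemma 3 we now have $\dot H=\xi\cdot\nabla_1H/\sqrt2$, and we take $r=|\nabla_1H|$. The Poincaré inequality gives $\mathbb E\operatorname{Var}_{x_1}H\le\mathbb Er^2$, which replaces Step 1. Since $\xi$ is untruncated, (3) holds with $c_0$ in place of $c_0\rho$. Steps 3 and 4, with the same substitution, give
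$$\mathbb E\operatorname{Var}_{x_1}H\le CD^4\rho^{-2}\,\mathcal E(H).$$
Lemma 1 therefore holds with $\alpha^2$ in place of $\alpha^4$. Taking $T=\lceil16C_0kD^4\alpha^{-2}\rceil$ in A.1 completes the proof of Theorem 1. ∎

## B Appendix for the Lower Bound

*Proof of Theorem 2.* Let $s$ be the indicator of $[-w,w]$, where $w=10\alpha\le1$. Consider
$$P_0=N(0,1),\qquad P_1=N\big(0,(1+2/\sqrt n)^{-1}\big),\qquad P_2=N(1/\sqrt n,1).$$
Each has density at least $0.05$ on $[-1,1]$, so each gives $s$ mass at least $\alpha$.

The Hellinger affinities of $P_0^{\otimes n}$ with $P_1^{\otimes n}$ and with $P_2^{\otimes n}$ are, respectively,
$$\big(1-(\sqrt n+1)^{-2}\big)^{n/4}\le e^{-1/16}\qquad\text{and}\qquad e^{-1/8}.$$
Both total variation distances are therefore at least $1-e^{-1/16}>0.06$.

A converter that is correct on $P_0$ and $P_i$ thus has output laws at distance at least $0.04$ on these two instances. The query oracle is the same in both. If the converter uses at most $m$ records, the data processing and Pinsker inequalities give
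$$m\cdot\mathrm{KL}\big((P_0)_s\,\|\,(P_i)_s\big)\ge2(0.04)^2.$$

By Hoeffding's lemma, two laws whose log-likelihood ratio ranges over an interval of length $\ell$ have KL divergence at most $\ell^2/8$. On $[-w,w]$, this length is $w^2/\sqrt n$ for $i=1$ and $2w/\sqrt n$ for $i=2$.

The pair $(P_0,P_1)$ therefore forces $m=\Omega(n/\alpha^4)$. The pair $(P_0,P_2)$ has a common variance and forces $m=\Omega(n/\alpha^2)$. ∎
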